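# Optimal Estimation of the Bayesian Cramér-Rao Bound from a Few High-Dimensional Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Cramér-Rao bound (CRB) limits the mean square error of every estimator, but it depends on the score of the prior. This score can be learned from $N$ training signals. The available guarantees do not cover the usual situation in imaging, where $N$ is far below the signal dimension $D$. This paper shows that high dimension in fact helps. For Lipschitz score models with $e^H$ members, the worst-case minimax error per coordinate in estimating the Bayesian CRB is of order $\sqrt{H/(ND)}+1/\sqrt N$. No independence, mixing, or log-concavity is assumed. The corresponding minimax squared error for the score is of order $\sqrt{H/(ND)}$. It is attained by refitting the model at the test point, whereas a fixed member of the model can need $D$ times more data. We also prove a form of the Bayesian CRB that holds with high probability for the realized error on one signal, and estimate it from that signal alone. The results are applied to denoising with an arbitrary prior and to Markov random fields at any temperature.

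## I. Introduction

The Bayesian Cramér-Rao bound (CRB) [1] is a standard benchmark for estimators and a standard objective for the design of measurement systems. It is the inverse of the sum of two information matrices, one for the likelihood and one for the prior. The likelihood usually follows from physics, while the prior is often known only through examples.

Scope Crafts, Zhang, and Zhao [2] proposed to learn the prior score by score matching and to average its outer products over the $N$ training signals. They left open the information-theoretic limits of this task and its extension to high-dimensional imaging. There a signal may have $D=10^6$ coordinates, while $N$ is in the hundreds and the score model has far more than $N$ parameters.

Two obstacles arise in this regime. First, an average of $N$ outer products has rank at most $N$, so the resulting bound ignores the prior in almost every direction. Second, the fitted score model need not generalize. This paper shows that the Bayesian CRB can nevertheless be estimated, and determines how many signals are needed.

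### A. Estimation of Scores and Cramér-Rao Type Bounds

The error bounds in [2] are in the spectral norm. They contain terms of order $\sqrt{D/N}$ and $\sqrt{P/N}$ for models with $P$ parameters, and decay as $N^{-1/4}$ for neural networks. Habi, Messer, and Bresler [3] extended the approach to unknown likelihoods. A latent-space method for imaging is developed in [4], which also notes that Hessian formulas can help when Monte Carlo samples are few. In fixed dimension, optimal estimators of smooth functionals of a density and its derivatives are classical [5], [6]. Our bias correction follows their Taylor expansion approach.

Finite-sample analyses of score matching [7] typically bound the error on a fresh signal, using Rademacher complexity [2], [8] or low intrinsic dimension [9]. The last work also estimates the Jacobian of the score. Without a model, Lipschitz scores suffer from the curse of dimensionality [10]. Even for smooth strongly log-concave priors, the required sample size grows as a power of $D$ that increases with the accuracy [11].

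The work closest in spirit concerns estimation from one dependent observation. Almeida and Gidas [12] used integration by parts to estimate the parameters of a lattice Markov random field. Chatterjee [13] and Dagan et al. [14] analyzed pseudolikelihood for Ising models, the latter in terms of metric entropy. For autoregressive models, martingale arguments allow each token to count as a sample [15]. For a Gaussian vector, Bellec and Zhang [16] computed the variance in Stein's identity and derived oracle inequalities from it. These results rely on a lattice, a quadratic interaction, an ordering, or Gaussianity, and none concerns the Bayesian CRB.

### B. Contributions

Consider a score model with at most $e^H$ members, all Lipschitz with a common constant. A network with $P$ weights of $b$ bits each has $H\le Pb\log2$.

1. *The minimax rate for the Bayesian CRB.* For a well-specified model and a fixed condition number, we estimate the bound with error per coordinate of order
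$$\sqrt{\frac{H}{ND}}+\frac1{\sqrt N}.\tag{1}$$
No estimator does better over all models of this size (Theorems 3–5). Relative accuracy $\epsilon$ therefore costs $\Theta((1+H/D)/\epsilon^2)$ signals.

2. *The minimax rate for the score.* Score matching has squared error $O(\sqrt{H/(ND)})$ per coordinate on the training signals. Refitting with the test point included gives the same error on fresh signals, and this is optimal. In contrast, every rule that outputs one member of the model can have constant error for all $N\le H$ (Theorems 1 and 5, Corollary 1).

3. *A bound for a single signal.* We prove a high-probability lower bound on the realized error of any estimator, and estimate it from one training signal (Theorem 6).

To our knowledge, these are the first guarantees for score-based Bayesian CRB estimation that improve as the dimension grows. The main tool is an exponential form of Stein's identity, proved by a change of variables. That device is familiar from Gaussian analysis [17], [18] and random matrix theory [19].

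### C. Organization

Section II fixes the setting and Section III defines the estimators. Section IV gives the upper bounds and Section V the lower bounds. Section VI treats a single signal. Section VII works out two examples, and Section VIII concludes. Longer proofs are in the appendices.

## II. Background and Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_\sigma$, $\|\cdot\|_F$, and $\|\cdot\|_*$. A Lipschitz vector field $f$ has a Jacobian $\nabla f$ almost everywhere, and hence almost surely at each sample. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

### B. The Bayesian CRB

Let $x\in\mathbb R^D$ have prior density $p$ and score $s_0=\nabla\log p$. Let $p(y|x)$ be a known likelihood with Fisher information $J_F(x)$. Under the usual regularity conditions [1], [2], which we take for granted, the second moment of $\nabla_x\log p(x,y)$ is
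$$J_B=J_P+J_D,\qquad J_P=\mathbb E[s_0s_0^T],\qquad J_D=\mathbb E[J_F(x)].\tag{2}$$
Every estimator $\hat x(y)$ satisfies $\mathbb E[(\hat x-x)(\hat x-x)^T]\succeq V_B$, where $V_B=J_B^{-1}$.

**Assumption 1 (One-Sided Curvature).** The density $p$ is positive and continuously differentiable, and for all $x,h$,
$$\log p(x+h)\ge\log p(x)+\langle s_0(x),h\rangle-\tfrac\kappa2\|h\|^2.$$

Equivalently, $p(x)e^{\kappa\|x\|^2/2}$ is log-convex. This holds whenever $s_0$ is $\kappa$-Lipschitz, and it is preserved by mixtures. It covers every Gaussian mixture whose component covariances dominate $\kappa^{-1}I$, and every distribution convolved with $\mathcal N(0,\kappa^{-1}I)$. It does not limit the number or separation of modes.

**Assumption 2 (Conditioning).** We have $J_F(x)\preceq\kappa I$ for all $x$, and $J_B\succeq\lambda I$ for a known $\lambda>0$.

We will see that $J_P\preceq\kappa I$. Hence $\lambda\le2\kappa$ and $\operatorname{tr}V_B\ge D/(2\kappa)$. For fixed $\kappa/\lambda$, errors per coordinate are thus relative errors.

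### C. Score Matching

**Assumption 3 (Model).** The model $\{s_\theta:\theta\in\Theta\}$ consists of $\kappa$-Lipschitz maps from $\mathbb R^D$ to itself, and $|\Theta|\le e^H$ with $H\ge2$.

The maps need not be gradients, and ReLU activations are allowed. For a fixed convolutional architecture with bounded weights, neither $\kappa$ nor $H$ depends on $D$. If the model contains $s_0$, then Assumption 1 follows from Assumption 3.

Given independent samples $x_1,\dots,x_N\sim p$, score matching [7] selects a minimizer $\hat\theta$ of
$$\hat\ell(\theta)=\frac1N\sum_{i=1}^N\Big[2\operatorname{tr}\nabla s_\theta(x_i)+\|s_\theta(x_i)\|^2\Big].\tag{3}$$
Ties are broken by a fixed ordering of $\Theta$. Our bounds involve the quantities
$$\rho=\sqrt{\frac H{ND}},\qquad \mu=\min_{\theta\in\Theta}\frac{\mathbb E\|s_\theta-s_0\|^2}{\kappa D}.$$
We assume that the mismatch $\mu$ is finite and let $\theta^*$ attain the minimum.

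The Stein operator of $p$ is $\mathcal Sf=\operatorname{tr}\nabla f+\langle s_0,f\rangle$. For a constant symmetric matrix $Q$, expanding the square gives
$$2\operatorname{tr}(Q\nabla f)+f^TQf=(f-s_0)^TQ(f-s_0)-s_0^TQs_0+2\mathcal S(Qf).\tag{4}$$

**Remark 1.** A continuous model can be replaced by a net. Suppose $\Theta$ lies in a ball of radius $r$ in $\mathbb R^P$ and $\mathbb E\|s_\theta-s_{\theta'}\|^2\le\kappa DG^2\|\theta-\theta'\|^2$. A net of mesh $1/(G\sqrt{ND})$ has log-cardinality at most $P\log(1+2rG\sqrt{ND})$ and mismatch at most $2\mu+2/(ND)$. The Jacobians need not be covered.

## III. Proposed Estimators

The first estimator averages the Jacobians of the fitted score:
$$\hat J_B=\Pi_\lambda\Big(\frac1N\sum_{i=1}^N\big[J_F(x_i)-\nabla s_{\hat\theta}(x_i)\big]\Big),\qquad \hat V_B=\hat J_B^{-1}.\tag{5}$$
Here $\Pi_\lambda$ symmetrizes a matrix and raises its eigenvalues below $\lambda$ to $\lambda$. It is the Frobenius projection onto the convex set $\{J=J^T:J\succeq\lambda I\}$, which contains $J_B$. The Jacobians are deliberately evaluated at the training signals, because the fitted model may be inaccurate elsewhere.

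The second estimator removes the leading bias of the first. Take an independent batch $x_{N+1},\dots,x_{2N}$, let $\tilde\theta$ be the score matching estimate from that batch, and set
$$\tilde J_B=\frac1N\sum_{i=N+1}^{2N}\big[J_F-\nabla s_{\tilde\theta}-(\nabla s_{\tilde\theta})^T-s_{\tilde\theta}s_{\tilde\theta}^T\big](x_i).\tag{6}$$
This matrix need not be close to $J_B$, but its inner product with any fixed matrix is accurate. We use it in one Newton step for the matrix inverse:
$$\tilde V_B=2\hat V_B-\hat V_B\tilde J_B\hat V_B.\tag{7}$$

## IV. Convergence in the High-Dimensional Regime

Replacing $x$ by $\sqrt\kappa\,x$ divides the information matrices by $\kappa$ and leaves $\rho$ and $\mu$ unchanged. We therefore take $\kappa=1$ in the lemmas and proofs of this section. The theorems are stated for general $\kappa$.

### A. An Exponential Stein Inequality

Score matching rests on the identity $\mathbb E[\mathcal Sf]=0$. Each of the two terms in $\mathcal Sf$ is typically of order $D$. The next lemma shows that, for a single draw, they cancel up to order $\sqrt D$.

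**Lemma 1.** *Under Assumption 1, every $\frac12$-Lipschitz field $f$ satisfies*
$$\mathbb E\exp\Big(\mathcal Sf-\tfrac12\|f\|^2-\|\nabla f\|_F^2\Big)\le1.\tag{8}$$

*Proof.* The map $x\mapsto x+f(x)$ is Lipschitz and injective. The change of variables formula gives
$$\int p(x+f(x))\,|\det(I+\nabla f(x))|\,dx\le1.$$
If $\|A\|_\sigma\le\frac12$, then $|\operatorname{tr}A^j|\le2^{2-j}\|A\|_F^2$ for $j\ge2$. Therefore
$$\log\det(I+A)=\sum_{j\ge1}\frac{(-1)^{j+1}}j\operatorname{tr}A^j\ge\operatorname{tr}A-\|A\|_F^2.$$
Assumption 1 gives $p(x+f)\ge p(x)\exp(\langle s_0,f\rangle-\frac12\|f\|^2)$. Substituting both bounds proves (8). ∎

We record three consequences.

- A constant field $h$ gives $\mathbb Ee^{\langle s_0,h\rangle}\le e^{\|h\|^2/2}$. Averaging over $\pm h$ and letting $h\to0$ yields $J_P\preceq I$.
- If $f$ is Lipschitz and square integrable, then $\mathbb E[\mathcal Sf]=0$. To see this, apply (8) and Jensen's inequality to $\pm\gamma f$, and let $\gamma\to0$.
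- Let $\|A\|_\sigma\le1$. As in [20], take $h=A^Tg$ and average over $g\sim\mathcal N(0,I/2)$ to obtain
$$\mathbb Ee^{\|As_0\|^2/4}\le\det(I-AA^T/2)^{-1/2}\le e^{\|A\|_F^2/2}.\tag{9}$$
In particular $\mathbb Ee^{\|s_0\|^2/(4D)}\le e^{1/2}$ by Jensen's inequality, so $\mathbb E\|s_0\|^4\le CD^2$.

Call a random variable $\zeta\ge0$ a *slack of order $m$* if $\mathbb P[\zeta>\log(2m)+u]\le e^{-u}$ for all $u\ge0$. Such a variable has $\mathbb E\zeta\le1+\log(2m)$. Call a sequence *predictable* if its $i$th term is determined by $x_1,\dots,x_{i-1}$.

**Lemma 2.** *Let Assumption 1 hold and let $0<\gamma\le\frac12$.*

*(a) Given $m$ predictable sequences $(f_i)$ of 1-Lipschitz fields, there is a slack $\zeta$ of order $m$ such that, for each sequence and each $n\le N$,*
$$\Big|\sum_{i=1}^n\mathcal Sf_i(x_i)\Big|\le\frac\gamma2\sum_{i=1}^N\|f_i(x_i)\|^2+\gamma ND+\frac\zeta\gamma.\tag{10}$$

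*(b) Given $m$ predictable sequences $(A_i)$ of matrices with $\|A_i\|_\sigma\le1$, there is a slack $\zeta'$ of order $m$ such that, for each sequence,*
$$\sum_{i=1}^N\|A_is_0(x_i)\|^2\le2\sum_{i=1}^N\|A_i\|_F^2+4\zeta'.\tag{11}$$

*Proof.* Since $\|\nabla f_i\|_F^2\le D$, Lemma 1 shows that
$$\exp\sum_{i=1}^n\Big(\pm\gamma\mathcal Sf_i(x_i)-\tfrac{\gamma^2}2\|f_i(x_i)\|^2-\gamma^2D\Big)$$
is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $e^u$ with probability at most $e^{-u}$. Let $\zeta$ be the largest exponent over all sequences, both signs, and $0\le n\le N$. A union bound shows that $\zeta$ is a slack of order $m$, and rearranging gives (10). Part (b) follows in the same way from (9). ∎

### B. Score Matching Convergence Rate

Write $\mathsf M[g]=\frac1{ND}\sum_{i=1}^Ng(x_i)$, and let $e(\theta)=\mathsf M\|s_\theta-s_0\|^2$ be the error on the training signals.

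Let $\mathcal Q$ be a finite set of matrices of spectral norm at most 1. We have $\mathsf M\|Qs_\theta\|^2\le2e(\theta)+2\mathsf M\|s_0\|^2$ for $Q\in\mathcal Q$. Hence (10) gives, for all such $Q$ and all $\theta$,
$$\big|\mathsf M[\mathcal S(Qs_\theta)]\big|\le\gamma e(\theta)+\Xi,\qquad \Xi=\gamma\mathsf M\|s_0\|^2+\gamma+\frac{\zeta}{\gamma ND},\tag{12}$$
where $\zeta$ is a slack of order $|\Theta||\mathcal Q|$.

**Theorem 1.** *Let Assumptions 1 and 3 hold and let $\rho\le\frac14$. Then*
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\|s_{\hat\theta}(x_i)-s_0(x_i)\|^2\Big]\le\kappa D\,(3\mu+32\rho).$$

*Proof.* By (4), $\hat\ell(\theta)/D=e(\theta)-\mathsf M\|s_0\|^2+2\mathsf M[\mathcal Ss_\theta]$. Combining $\hat\ell(\hat\theta)\le\hat\ell(\theta^*)$ with (12) for $\mathcal Q=\{I\}$ gives
$$(1-2\gamma)e(\hat\theta)\le(1+2\gamma)e(\theta^*)+4\Xi.$$
For $\gamma\le\frac14$, this implies
$$e(\hat\theta)\le3e(\theta^*)+8\Xi.\tag{13}$$
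Take $\gamma=\rho$. Since $\mathbb E\,\mathsf M\|s_0\|^2\le1$ and $\mathbb E\zeta\le2H$, we have $\mathbb E\Xi\le4\rho$. Finally, $\mathbb Ee(\theta^*)=\mu$. ∎

The same accuracy is available on a fresh signal if that signal is added to the training set. Including the test point in this way is a known device in regression [21], and test-time adaptation is used for denoisers in practice [22].

**Corollary 1.** *Let $\check s(x)=s_{\hat\theta(x)}(x)$, where $\hat\theta(x)$ minimizes the score matching loss on $x_1,\dots,x_N,x$. Under the assumptions of Theorem 1, an independent $x\sim p$ satisfies*
$$\mathbb E\|\check s(x)-s_0(x)\|^2\le\kappa D\,(3\mu+32\rho).$$

*Proof.* The minimizer is symmetric in the $N+1$ signals. The expected error at the last signal therefore equals the expected average error. Apply Theorem 1 with $N+1$ samples. ∎

### C. Bayesian CRB Bounds

Two Lipschitz fields can be close while their Jacobians are far apart, so Theorem 1 does not by itself control (5). The next result shows that the Jacobian errors cancel on average, even though $\hat\theta$ depends on the data.

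**Theorem 2.** *Let Assumptions 1–3 hold and let $\rho\le\frac14$. Then*
$$\lambda^4\,\mathbb E\|\hat V_B-V_B\|_F^2\le\mathbb E\|\hat J_B-J_B\|_F^2\le C\kappa^2D\Big(\rho+\frac1N+\mu\Big).$$

*Proof Sketch.* Expand the squared norm of the average Jacobian error. Its cross terms are divergences of predictable fields, and Lemma 2 converts them into errors in the score itself. Appendix A has the full proof. ∎

Design criteria usually take the form $\operatorname{tr}(WV_B)$, with $W=I$ giving the bound on the total mean square error. The corrected estimator attains rate (1) for every such criterion.

**Theorem 3.** *Under the assumptions of Theorem 2, every symmetric $W$ with $\|W\|_\sigma\le1$ satisfies*
$$\frac1D\,\mathbb E\big|\operatorname{tr}W(\tilde V_B-V_B)\big|\le\frac{C\kappa^2}{\lambda^3}\Big(\sqrt{\frac H{ND}}+\frac1{\sqrt N}+\mu\Big).$$

*Proof.* See Appendix A. ∎

For a well-specified model, the whole matrix can be recovered at this rate by a minimum distance step in the manner of Yatracos [23]. Suppose each $s_\theta$ is the score of a prior satisfying Assumption 2, with Bayesian CRB $V_\theta$. Let $\mathcal W=\{\operatorname{sign}(V_\theta-V_{\theta'})\}$, where the sign acts on eigenvalues. Let $\check\theta$ minimize
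$$\Delta(\theta)=\max_{W\in\mathcal W}|\operatorname{tr}W(V_\theta-\tilde V_B)|.$$

**Theorem 4.** *If Assumption 3 holds, $p$ is one of these priors, and $\rho\le\frac14$, then*
$$\frac1D\,\mathbb E\|V_{\check\theta}-V_B\|_*\le\frac{C\kappa^2}{\lambda^3}\Big(\sqrt{\frac H{ND}}+\frac1{\sqrt N}\Big).$$

*Proof.* See Appendix A. ∎

**Remark 2.** Suppose the likelihood is unknown and pairs $(x_i,y_i)$ are observed, as in [3]. Assume that each posterior satisfies Assumption 1, and that $s_\theta(x,y)$ models the posterior score and is $\kappa$-Lipschitz in $x$. Lemma 1 then holds conditionally on $y$. The proofs of Theorems 1–3 apply unchanged, with $J_F$ omitted and $J_P$ read as $J_B$.

## V. Minimax Lower Bounds

Consider the denoising model $y=x+z$ with $z\sim\mathcal N(0,I)$. Call a family of priors *admissible* if it has at most $e^H$ members, each with a 2-Lipschitz score. With these scores as the model, Assumptions 1–3 hold with $\kappa=2$, $\lambda=1$, and $\mu=0$.

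**Theorem 5.** *Let $D\ge2$, $N\ge1$, and $H\ge8$. For each statement below there is an admissible family $\mathcal P$ for which it holds. The estimators know $\mathcal P$ and observe $N$ samples.*

*(a) Every estimator $T$ of $\operatorname{tr}V_B$ satisfies*
$$\max_{p\in\mathcal P}\frac1D\mathbb E|T-\operatorname{tr}V_B|\ge c\min\Big\{1,\sqrt{\frac H{ND}}+\frac1{\sqrt N}\Big\}.$$

*(b) Every score estimator $\check s$, evaluated at an independent $x\sim p$, satisfies*
$$\max_{p\in\mathcal P}\frac1D\mathbb E\|\check s(x)-s_0(x)\|^2\ge c\min\Big\{1,\sqrt{\frac H{ND}}\Big\}.$$

*(c) If $N\le H$ and $\check s$ must be the score of a member of $\mathcal P$, then the left side in (b) is at least $c$.*

*Proof Sketch.* One coordinate acts as a label that selects the signs of small ripples in the densities of the other coordinates. The ripples raise the Fisher information whatever their signs, but a mixture of $e^H$ sign patterns cannot be distinguished from a Gaussian. Appendix B has the full proof. ∎

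Part (a) matches Theorems 3 and 4, and part (b) matches Corollary 1. Part (c) shows that when $1+H/D\ll N\le H$, the Bayesian CRB is estimated accurately although the fitted model may not generalize at all. An analysis through the generalization error of $s_{\hat\theta}$ therefore cannot give (1).

**Remark 3.** The gain from dimension requires an error measure that averages over coordinates. Append $D-2$ independent standard Gaussian coordinates to the two-dimensional family in (a). Every estimator then has worst-case spectral norm error at least $c\min\{1,\sqrt{H/N}\}$.

## VI. Convergence with a Single Signal

The term $N^{-1/2}$ in (1) reflects variation between signals, since one signal cannot reveal the weights of the modes of the prior. This term disappears if we ask how well the observed signal itself can be reconstructed.

**Assumption 4 (Smooth Likelihood).** For each $y$, the likelihood is positive and $x\mapsto\nabla_x\log p(y|x)$ is $\kappa$-Lipschitz.

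Let $t_0=s_0+\nabla_x\log p(y|x)$ be the posterior score, and define $t_\theta$ likewise from $s_\theta$. Fix a finite set $\mathcal A$ of symmetric matrix-valued functions $A(y)$ with $\|A(y)\|_\sigma\le1/\lambda$. Draw one pair $(x,y)$, and let $\hat\theta$ be fitted to $x$ alone. Define
$$B=\max_{A\in\mathcal A}\big[2\operatorname{tr}A-\|At_0\|^2\big],\qquad 
\hat B=\max_{A\in\mathcal A}\big[2\operatorname{tr}A+2\operatorname{tr}(A^2\nabla_xt_{\hat\theta})+\|At_{\hat\theta}\|^2\big].$$
Computing $\hat B$ requires one training signal and one simulated measurement.

**Theorem 6.** *Let Assumptions 1–4 hold and let $\epsilon\in(0,1)$. Suppose that*
$$\sqrt{\frac{H+\log(|\mathcal A|/\epsilon)}D}\le\gamma\le\frac14.$$
*For every estimator $\hat x(y)$, including one that knows the prior, the following hold with probability at least $1-\epsilon$:*
$$\|\hat x(y)-x\|^2\ge B-C\lambda^{-2}\kappa D\gamma,\tag{14}$$
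$$|\hat B-B|\le C\lambda^{-2}\big(\kappa D\gamma+\|s_{\theta^*}(x)-s_0(x)\|^2\big).\tag{15}$$

*Proof.* Rescale so that $2\kappa=1$, which gives $\lambda\le1$. The prior and every posterior then satisfy Assumption 1 with constant 1, and $s_\theta$ and $t_\theta$ are 1-Lipschitz in $x$. Let $\mathcal S_y$ be the Stein operator of the posterior, and put $v=x-\hat x(y)$.

We use five inequalities with $N=1$. For the prior, these are (13) and (11) with $A_1=I$. For the posterior, conditionally on $y$, they are (11) with $A_1=I$, (10) for the fields $\lambda Av$, and (12) for the fields $\lambda^2A^2t_\theta$. With probability at least $1-\epsilon$, all five slacks are at most
$$\log(10|\Theta||\mathcal A|/\epsilon)\le3D\gamma^2.$$
On this event $\|s_0\|^2$ and $\|t_0\|^2$ are at most $CD$, and both versions of $\Xi$ are at most $C\gamma$.

Expanding $\|v+At_0\|^2\ge0$ and applying (10) gives
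$$2\operatorname{tr}A-\|At_0\|^2\le\|v\|^2+2\mathcal S_y(Av)\le\|v\|^2+\frac\gamma\lambda\big(\|v\|^2+CD\big).$$
This proves (14) when $\|v\|^2\le2D/\lambda$. Otherwise (14) is immediate, because $B\le2D/\lambda$.

By (4) for the posterior, the expressions maximized in $\hat B$ and $B$ differ by
$$\|A(s_{\hat\theta}-s_0)\|^2+2\mathcal S_y(A^2t_{\hat\theta}).$$
By (12), this is at most $C\lambda^{-2}D(e(\hat\theta)+\gamma)$ in absolute value, for all $A\in\mathcal A$. Now (13) gives (15). ∎

The realized bound $B$ is on average at least as strong as the Bayesian CRB, up to the accuracy with which $\mathcal A$ approximates $V_B$. Indeed, every constant $A\in\mathcal A$ gives
$$\mathbb EB\ge\operatorname{tr}V_B-\operatorname{tr}\big[(A-V_B)J_B(A-V_B)\big].$$
Allowing $A$ to depend on $y$ corresponds to the tighter bounds of [24], [25], which hold in expectation.

## VII. Application Examples

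### A. Signal Denoising

Let $y=x+\tau z$ with $z\sim\mathcal N(0,I)$, where $x$ has any distribution with finite variance. It may be discrete or supported on a manifold. The density of $y$ satisfies Assumption 1 for every $\kappa\ge\tau^{-2}$. Applying score matching to noisy signals then estimates the minimum mean square error (MMSE) itself.

**Corollary 2.** *Let $\kappa\ge\tau^{-2}$ and $\rho\le\frac14$. Fit a model satisfying Assumption 3 to $N$ samples of $y$, and let $\mu$ be its mismatch for the score of $y$. Then*
$$\frac1D\,\mathbb E\big|\tau^2D+\tau^4\hat\ell(\hat\theta)-\mathrm{MMSE}\big|\le C\kappa\tau^4\big(\rho+N^{-1/2}+\mu\big).$$

*Proof.* Let $s_0$ denote the score of $y$. Since $\mathbb E[z|y]=-\tau s_0(y)$, the MMSE equals $\tau^2D-\tau^4\mathbb E\|s_0\|^2$. Take $\kappa=1$. Equations (4) and (12) with $\gamma=\rho$ give
$$\big|\hat\ell(\hat\theta)/D+\mathsf M\|s_0\|^2\big|\le2e(\hat\theta)+2\Xi.$$
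The right side has mean at most $C(\rho+\mu)$ by Theorem 1, and $\mathsf M\|s_0\|^2$ has variance at most $C/N$. ∎

The statistic in Corollary 2 is Stein's unbiased risk estimate [26], minimized over the model. It needs neither clean signals nor a validation set.

### B. Markov Random Fields

Let the coordinates be the sites of a discrete torus. Suppose that $\log p$ is shift invariant and twice continuously differentiable, with Hessian of spectral norm at most $\kappa$. Suppose also that entry $(i,j)$ of the Hessian vanishes unless $i-j$ lies in a known symmetric set $\Gamma$ of size $q$. No decay of correlations is assumed, so the field may be critical or have several phases.

Let $y=Fx+\tau z$, where $F$ is a circular convolution, so that $J_D=F^TF/\tau^2$. Let $\bar J(x)$ be the circulant matrix obtained by averaging $J_D-\nabla s_0(x)$ over simultaneous shifts of its rows and columns. Then $\mathbb E\bar J(x)=J_B$. Define
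$$R(x)=\max\big\{2\operatorname{tr}A-\operatorname{tr}(A\bar J(x)A):\ A\text{ circulant},\ 0\preceq A\preceq\lambda^{-1}I\big\}.$$
This is the Bayesian CRB of the realization, since it equals $\operatorname{tr}\bar J(x)^{-1}$ whenever $\bar J(x)\succeq\lambda I$. Taking $A=V_B$ shows that $\mathbb ER(x)\ge\operatorname{tr}V_B$. Comparing the two maxima also gives $|R(x)-\operatorname{tr}V_B|\le\lambda^{-2}\|\bar J(x)-J_B\|_*$. The two bounds therefore agree per site when spatial averages converge to ensemble averages.

**Corollary 3.** *Under Assumptions 2 and 3, there is a set $\mathcal A$ of at most $(3qD)^q$ matrices, not depending on the prior, for which Theorem 6 holds with $R(x)$ in place of $B$ and with probability at least $1-2\epsilon$.*

*Proof.* Consider the symmetric circulant matrices $K$ supported on $\Gamma$ whose entries are multiples of $\kappa/(qD)$ in $[-\kappa,\kappa]$. For each $K$, put into $\mathcal A$ a maximizer of the problem defining $R$, with $J_D+K$ in place of $\bar J(x)$. Some $K$ satisfies $\|J_D+K-\bar J(x)\|_\sigma\le\kappa/D$. Restricting the maximum to $\mathcal A$ thus lowers $R(x)$ by at most $2\kappa/\lambda^2$.

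For circulant $A$ we have $\|At_0\|^2=\operatorname{tr}(A\bar J(x)A)+\mathcal S_y(A^2t_0)$. The field $t_0$ is $2\kappa$-Lipschitz. As in the proof of Theorem 6, Lemma 2 bounds $|\mathcal S_y(A^2t_0)|$ by $C\lambda^{-2}\kappa D\gamma$ for all $A\in\mathcal A$, with probability at least $1-\epsilon$. On this event $|B-R(x)|\le C\lambda^{-2}\kappa D\gamma$. ∎

For a well-specified model of fixed size, one realization thus determines its bound to within $O(\sqrt{\log D/D})$ per site.

**Remark 4.** No parametric model is needed. Suppose that $-\log p$ is, up to a constant, the sum of the shifts of an unknown potential $\phi$ on $k$ given sites. Assume $\|\nabla^2\phi\|_\sigma\le\kappa/k$, and let $\|\nabla\phi(0)\|$ and the fourth moment of a site be bounded by constants.

Choose a net of such potentials whose gradients are $\eta$-dense in the supremum norm on the ball of radius $1/\eta$. Its log-cardinality is $H=O(\eta^{-2k})$ [27, Theorem 2.7.1]. Outside the ball, the gradient error at $w$ is at most $\eta+2\kappa\|w\|$. The moment bound then gives $\mu=O(\eta^2)$. With $\eta^2=D^{-1/(k+2)}$, Corollary 3 and Markov's inequality give error $O(D^{-1/(k+2)})$ per site at any fixed confidence level.

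## VIII. Conclusions and Future Directions

For a Lipschitz score model, the cost of model complexity is shared among all $ND$ coordinates of the training data, however strongly they depend on one another. The remaining error in the Bayesian CRB is of order $N^{-1/2}$ and does not involve the size of the model. Both terms are necessary. The second is absent for the realized bound, which can be estimated from one signal.

Several limitations remain. The lower bounds are sharp in $H$, $N$, and $D$, but the dependence on $\kappa/\lambda$ has not been optimized. This ratio can be large for priors near a manifold. The results are statistical and do not address the cost of training or of the selection step in Theorem 4. It would also be useful to replace the global Lipschitz constant by a quantity measured on the training signals, and to test the estimators on imaging data.

## Appendix A: Proofs for Section IV

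Throughout this appendix, $\kappa=1$ and $\gamma=\rho$.

**Proof of Theorem 2.** The first inequality follows from $\hat V_B-V_B=\hat V_B(J_B-\hat J_B)V_B$.

For the second, fix $\theta$ and define
$$u=\tfrac12(s_\theta-s_{\theta^*}),\qquad G_i=\nabla u(x_i),\qquad A_i=\frac1N\sum_{j<i}G_j,\qquad f_i=A_i^Tu.$$
The field $u$ is 1-Lipschitz, so $\|A_i\|_\sigma\le1$ for $i\le N+1$. The sequences $(A_i)$ and $(f_i)$ are predictable. Each $f_i$ is 1-Lipschitz and satisfies $\|f_i\|\le\|u\|$ pointwise.

Since $\operatorname{tr}\nabla f_i(x_i)=\operatorname{tr}(A_i^TG_i)$, expanding the square gives, for $n\le N$,
$$\|A_{n+1}\|_F^2=\frac1{N^2}\sum_{i=1}^n\|G_i\|_F^2+\frac2N\sum_{i=1}^n\Big[\mathcal Sf_i(x_i)-\langle A_is_0(x_i),u(x_i)\rangle\Big].$$
Put $\alpha=\max_{n\le N+1}\|A_n\|_F^2/D$ and $U=\mathsf M\|u\|^2$. Bound the Stein terms by (10). For the inner products, use $2|\langle a,b\rangle|\le\frac14\|a\|^2+4\|b\|^2$ and then (11). Simultaneously for all $\theta$, we obtain
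$$\alpha\le\frac1N+\Big(\rho U+2\rho+\frac{2\zeta}{\rho ND}\Big)+\Big(\frac\alpha2+\frac{\zeta'}{ND}+4U\Big),$$
where $\zeta$ and $\zeta'$ are slacks of order $|\Theta|$.

We may therefore take $\theta=\hat\theta$. Then $U\le\frac12(e(\hat\theta)+e(\theta^*))$, and both slacks have mean at most $2H=2ND\rho^2$. Theorem 1 yields
$$\mathbb E\|A_{N+1}\|_F^2\le CD\big(N^{-1}+\rho+\mu\big).\tag{16}$$

Applying $\mathbb E[\mathcal Sf]=0$ to all linear transformations of $s_{\theta^*}$ gives $-\mathbb E\nabla s_{\theta^*}=\mathbb E[s_{\theta^*}s_0^T]$. Let $Z_i=J_F(x_i)-\nabla s_{\theta^*}(x_i)$ and $\delta=s_{\theta^*}-s_0$. The matrix inside the projection in (5) then differs from $J_B$ by
$$-2A_{N+1}+\frac1N\sum_{i=1}^N(Z_i-\mathbb EZ_i)+\mathbb E[\delta s_0^T].$$
The first term is bounded by (16). The second has expected squared Frobenius norm at most $4D/N$, by independence. For the third, $J_P\preceq I$ gives
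$$\mathbb E\langle\delta,Ms_0\rangle\le\sqrt{\mu D}\,\|M\|_F$$
for every matrix $M$, so its squared Frobenius norm is at most $\mu D$. The projection $\Pi_\lambda$ does not increase the distance to $J_B$, which completes the proof. ∎

**Proof of Theorem 3.** Let $E=\hat J_B-J_B$. Then
$$2\hat V_B-\hat V_BJ_B\hat V_B-V_B=-(\hat V_B-V_B)J_B(\hat V_B-V_B)=-\hat V_BEV_BE\hat V_B.$$
Set $Q=\lambda^2\hat V_BW\hat V_B$, which is symmetric with $\|Q\|_\sigma\le1$. By (7),
$$|\operatorname{tr}W(\tilde V_B-V_B)|\le\lambda^{-3}\|E\|_F^2+\lambda^{-2}|\operatorname{tr}Q(\tilde J_B-J_B)|.\tag{17}$$
Theorem 2 bounds the mean of the first term.

Condition on the first batch, so that $Q$ is fixed, and let $\mathsf M$ and $e$ refer to the second batch. By (4),
$$\frac1D\operatorname{tr}Q(\tilde J_B-J_B)=-2\mathsf M[\mathcal S(Qs_{\tilde\theta})]-\mathsf M\big[(s_{\tilde\theta}-s_0)^TQ(s_{\tilde\theta}-s_0)\big]+Y_Q,\tag{18}$$
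where
$$Y_Q=\mathsf M\big[s_0^TQs_0+\operatorname{tr}(QJ_F)\big]-\frac1D\operatorname{tr}(QJ_B).$$
By (12), the first two terms of (18) together are at most $2e(\tilde\theta)+2\Xi$ in absolute value. This has mean at most $C(\rho+\mu)$ by Theorem 1. The term $Y_Q$ is an average of $N$ independent centered variables. Their variance is at most $C$, because $\mathbb E\|s_0\|^4\le CD^2$. Hence $\mathbb E|Y_Q|\le C/\sqrt N$.

Substituting into (17) and using $\lambda\le2$ proves the claim for $\kappa=1$. Undoing the scaling gives the factor $\kappa^2/\lambda^3$. ∎

**Proof of Theorem 4.** Here $s_0=s_{\theta^*}$ and $V_B=V_{\theta^*}$. Choosing $W=\operatorname{sign}(V_{\check\theta}-V_B)$ gives
$$\|V_{\check\theta}-V_B\|_*\le\Delta(\check\theta)+\Delta(\theta^*)\le2\Delta(\theta^*).$$
It therefore suffices to bound (17) uniformly over $W\in\mathcal W$. Its first term does not depend on $W$.

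Condition on the first batch and apply (12) with $\mathcal Q=\{\lambda^2\hat V_BW\hat V_B:W\in\mathcal W\}$. The slack has order at most $e^{3H}$, so $\mathbb E\Xi\le6\rho$. The first two terms of (18) are again bounded by $2e(\tilde\theta)+2\Xi$, now uniformly in $Q$.

Since $s_0$ is Lipschitz, we have $s_0^TQs_0=\mathcal S(Qs_0)-\operatorname{tr}(Q\nabla s_0)$. Using (12) at $\theta^*$ and the Cauchy-Schwarz inequality gives
$$\max_{Q\in\mathcal Q}|Y_Q|\le\Xi+\frac1{\sqrt D}\Big\|\frac1N\sum_{i=N+1}^{2N}(J_F-\nabla s_0)(x_i)-J_B\Big\|_F.$$
The summands are independent, have mean $J_B$, and have Frobenius norm at most $2\sqrt D$. The last term thus has mean at most $2/\sqrt N$, with no dependence on $H$. Combining these bounds with Theorems 1 and 2 proves the claim. ∎

## Appendix B: Proofs for Section V

**Proof of Theorem 5.** All three parts use one construction.

*The construction.* Let $d=D-1$ and write $x=(Rv,w)$, with $v\in\mathbb R$, $w\in\mathbb R^d$, and a large scale $R$. Let $v\sim\mathcal N(\beta,K^2)$ with $K\ge1$. Given $v$, let $w$ have density
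$$\prod_{j=1}^d\varphi(w_j)\big(1+a\,m_j(v)\sin(\omega w_j)\big).\tag{19}$$
Here $\varphi$ is the standard normal density, $0<a\le\frac18$, and $a\omega^2=\frac18$. The functions $m_j$ are twice continuously differentiable, with $|m_j|\le1$ and with first and second derivatives bounded by a universal constant. Each factor in (19) integrates to one because the sine is odd.

For $|b|\le a$,
$$\big|\partial_t^2\log(1+b\sin\omega t)\big|=|b|\omega^2\frac{|b+\sin\omega t|}{(1+b\sin\omega t)^2}\le\frac9{49}.$$
The $w$-block of $\nabla^2\log p$ is therefore diagonal, with entries in $[-\frac54,-\frac34]$. The entries in the first row and column are $O(D/R)$, uniformly in $x$ and in the $m_j$. For large $R$ the score is 2-Lipschitz.

The density $\varphi(t)(1+b\sin\omega t)$ has Fisher information $1+\iota(b)$. Expanding the squared score and symmetrizing in $t$ gives
$$\iota(b)=b^2\omega^2\int\frac{\cos^2\omega t}{1-b^2\sin^2\omega t}\,\varphi(t)\,dt.$$
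The integral is at least $\frac12$ and increases with $|b|$. Hence $0\le\iota\le1$, and
$$\iota(b)-\iota(b')\ge\tfrac12\omega^2(b^2-b'^2)\qquad\text{for }|b'|\le|b|\le a.\tag{20}$$
Since $J_P=-\mathbb E\nabla^2\log p$ and $J_D=I$,
$$\operatorname{tr}V_B=1+\sum_{j=1}^d\frac1{2+\mathbb E\,\iota(am_j(v))}+o(1)\tag{21}$$
as $R\to\infty$, uniformly in the $m_j$. The law of $(v,w)$ does not depend on $R$. We may thus choose $R$ last, so that the remainder is negligible.

We use Le Cam's bound in the following form. Suppose the values of a real parameter on two sets of distributions are separated by $\Delta$. If mixtures of the sample laws over the two sets are within total variation distance $\frac14$, then every estimator has worst-case mean absolute error at least $3\Delta/16$.

*Part (a), first term.* Take $a=\frac18\min\{1,\rho\}$, $\beta=0$, and $K=16N^2$. Let $p_0$ be the prior with all $m_j=0$. For an array $\xi\in\{\pm1\}^{\mathbb Z\times\{1,\dots,d\}}$, let $p_\xi$ be the prior with
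$$m_j(v)=\xi_{\lfloor v\rfloor,j}\sin^4(\pi v).$$
The function $\sin^8(\pi v)$ has constant Fourier coefficient $35/128$. Its other coefficients have absolute sum below one, and are damped by at least $e^{-2\pi^2K^2}$ in expectation. Thus $\mathbb E\sin^8(\pi v)\ge\frac14$, and (20) gives
$$\mathbb E\,\iota(am_j(v))\ge a^2\omega^2/8=a/64.\tag{22}$$
By (21), $\operatorname{tr}V_B$ is smaller under every $p_\xi$ than under $p_0$, by at least $cDa$.

Let $\mathcal E$ be the event that the labels $\lfloor v_i\rfloor$ of the $N$ samples are distinct. Its probability is the same under all these priors, and
$$\mathbb P[\mathcal E^c]\le\binom N2\frac1{\sqrt{2\pi}K}<\frac1{32}.$$
Let $\Lambda_\xi$ be the likelihood ratio of the sample under $p_\xi$ relative to $p_0$. On $\mathcal E$, each of its $Nd$ factors involves a different sign. For uniformly random $\xi$, it follows that on $\mathcal E$,
$$\mathbb E_\xi\Lambda_\xi=1,\qquad\mathbb E_\xi\Lambda_\xi^2\le(1+a^2)^{Nd}\le e^{H/64}.$$

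We pass to a finite family by a soft covering argument in the spirit of [28]. Draw $M=\lfloor e^H\rfloor-1\ge e^H/2$ independent arrays, and let $\bar\Lambda$ be the average of their likelihood ratios. The total variation distance between their mixture and $p_0^{\otimes N}$ is $\mathbb E_0(1-\bar\Lambda)_+$. Its mean over the arrays is at most
$$\mathbb P[\mathcal E^c]+\sqrt{e^{H/64}/M}\le\frac1{16},\tag{23}$$
where we used $H\ge8$. Some choice of arrays satisfies this bound. Together with $p_0$, it forms an admissible family, and Le Cam's bound gives error at least $cD\min\{1,\rho\}$.

*Part (a), second term.* Take $a=\frac18$, $\omega=1$, $K=1$, and $m_j=\Phi$, the standard normal distribution function. Compare $\beta=0$ with $\beta=1/(2\sqrt N)$. The Kullback-Leibler divergence between the two sample laws is $N\beta^2/2=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

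By (20), the two values of $\mathbb E\,\iota(a\Phi(v))$ differ by at least
$$\tfrac12a^2\int\big[\Phi(t+\beta)^2-\Phi(t)^2\big]\varphi(t)\,dt\ge c\beta.$$
Equation (21) and Le Cam's bound give error at least $cD/\sqrt N$. Choosing whichever of the two families gives the larger bound proves (a).

*Part (b).* Use the first construction with $N+1$ in place of $N$, and regard the last sample as the test point. Let $g_\xi=\nabla_w\log(p_\xi/p_0)$ at that point. The score of $p_0$ is known, so any score estimate yields an estimate of $g_\xi$ with no larger error. By (22) and a direct bound,
$$\mathbb E\|g_\xi\|^2\ge\tfrac18da^2\omega^2,\qquad\|g_\xi\|^2\le G^2:=\tfrac{64}{49}da^2\omega^2.$$

Put the uniform distribution on the $M$ arrays. The posterior mean of $g_\xi$ given all $N+1$ samples is $\bar g/\bar\Lambda$, where $\bar g=M^{-1}\sum_\xi\Lambda_\xi g_\xi$. Its second moment is
$$\mathbb E_0\big[\|\bar g\|^2/\bar\Lambda\big]\le G\,\mathbb E_0\|\bar g\|.$$
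On $\mathcal E$, we have $\mathbb E_\xi[\Lambda_\xi g_\xi]=\nabla_w\mathbb E_\xi\Lambda_\xi=0$ and $\mathbb E_\xi\|\Lambda_\xi g_\xi\|^2\le G^2e^{H/64}$. Off $\mathcal E$, we use $\|\bar g\|\le G\bar\Lambda$ and $\mathbb E_0[\bar\Lambda1_{\mathcal E^c}]=\mathbb P[\mathcal E^c]$. By (23), some choice of arrays therefore has $\mathbb E_0\|\bar g\|\le G/16$.

For that family, the Bayes risk is at least
$$\Big(\frac18-\frac4{49}\Big)da^2\omega^2\ge cDa\ge cD\min\{1,\rho\}.$$

*Part (c).* Let $k=\lfloor H\rfloor$, so that $N\le k$. Take $a=\frac18$, $\omega=1$, $\beta=0$, and $K=k$. For signs $\xi_0,\dots,\xi_{k-1}$, set
$$m_j(v)=\xi_{\lfloor v\rfloor}\sin^4(\pi v)\,1_{[0,k)}(v)\qquad\text{for all }j.$$
This family has $2^k\le e^H$ members. The density of $v$ on $[0,k]$ lies between $0.24/k$ and $0.4/k$. Each unit interval in $[0,k)$ therefore contains no training label with probability at least $0.6$. If the signs are uniformly random, any rule that selects a member of the family gets each sign wrong with probability at least $0.3$.

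Suppose the sign on the interval containing the test label $v$ is wrong, and put $b=a\sin^4(\pi v)$. The selected and true scores then differ in coordinate $w_j$ by
$$\frac{2b\,|\cos w_j|}{1-b^2\sin^2w_j}\ge2b\,|\cos w_j|.$$
Since $\mathbb E[\cos^2w_j\mid v]\ge\frac12$, each wrong sign contributes at least $cD/k$ to the squared error on a fresh signal. Summing over the $k$ intervals gives risk at least $cD$. ∎
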